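# A Dichotomy for Concavity and Pure Exploitation in Multi-Asset Stochastic Control with Unit Input-Output Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We classify multistage stochastic problems with several indivisible assets by their input-output matrix. The problems have finite exogenous Markov information, bounded activities and separable concave contributions, and the matrix has entries 0, ±1. Call the matrix *paired* if no asset is affected by more than two activities, where equal or opposite columns count once. For a fixed paired matrix, the value functions are concave in the decisions, the linear relaxation has a half-integer optimum, and problems given as scenario trees are solvable in polynomial time. A lookup-table algorithm using pure exploitation and local differences almost surely reaches an optimal policy after finitely many iterations. For every unpaired matrix the situation is reversed. Any function on $2^k$ points occurs as the value function along one activity, with horizon $3k+1$ and independent information. The relaxation has unbounded denominators and the scenario tree problem is NP-hard. No method that learns only from sample values in a fixed window around its decisions has the same convergence guarantee. One warehouse with two retailers is already unpaired. The characterization of concavity extends to all integer matrices.**

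## I. Introduction

We study problems in which $d$ types of indivisible asset are managed through $l$ activities over periods $t=0,\dots,T$. In each period exogenous information $W_t$ arrives, an integer decision $x_t$ is taken, and the asset vector changes by $Ax_t$. Each activity has bounds and a concave contribution, and each asset level has a concave contribution. All of these may depend on $W_t$. The $d\times l$ input-output matrix $A$ describes the physical system, such as a transportation network or a bill of materials. We write $\mathcal P(A)$ for the class of all problems with this matrix.

Nascimento and Powell [1] treat the case $d=1$. Their algorithm, a descendant of SPAR [2], always takes the decision that currently looks best and samples only the two slopes next to the resulting asset level. It needs no exploration because the value functions are concave with integer break points, a property that [1] builds into its problem class. The sequels [3], [4] also have a scalar asset. Recent regret bounds for pure exploitation [5] work differently, by estimating the law of the exogenous process and recomputing value functions from it.

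How far beyond a single asset does this property extend? For divisible assets concavity is automatic. For indivisible assets it has to survive an alternation of expectations and integer maximizations.

We answer the question completely for *unit* matrices, whose entries are $0,\pm1$. Such a matrix is *paired* if each asset is affected by at most two activities, counting equal or opposite columns once. It is *orientable* if, in addition, the signs of the activities can be chosen so that each asset with two activities has one inflow and one outflow. Table I summarizes the results.

**TABLE I. The class $\mathcal P(A)$ for a fixed unit matrix $A$**

| | Orientable | Paired, not orientable | Unpaired |
|---|---|---|---|
| Value functions | concave | concave | arbitrary along an activity |
| Optimum of the relaxation | integer | half-integer, not always integer | unbounded denominators |
| Problem on a scenario tree | polynomial | polynomial | NP-hard |
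| Local learning with finitely many errors | possible | possible | impossible |

Earlier structural work mostly gives sufficient conditions. Clark and Scarf [6] decomposed serial inventory systems and noted that distribution systems resist their method. The main modern tool is $L^\natural$-convexity [7], which has been established model by model, for instance for lost sales [8] and two-location transshipment [9]; see the survey [10]. Our orientable case belongs to this theory. Conditions for total unimodularity of multistage programs appear in [11], and [12] characterizes the constraints under which one optimization step preserves supermodularity.

Multistage integer programs are tractable when the number of stages and the block parameters are bounded [13], and value functions of separable convex integer programs become convex on translates of a coarse enough lattice [14]. Lower bounds such as [15], [16], [17] use matrices designed for the reduction. They do not tell us whether a given network is hard, or whether some undiscovered form of discrete concavity applies to it.

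The main contribution of this paper is the last column of Table I, which holds for *every* unpaired matrix. Since the value function along an activity can be any function at all, no weaker notion of concavity along that activity can hold throughout the class. The second contribution is a pure exploitation algorithm for the whole paired class, which is larger than the $L^\natural$ class.

The structural results for paired matrices rest on known ideas. The function class is that of Tamura and Tsurumi [18], half-integrality of systems with two variables per constraint goes back to [19], and the use of proximity follows [20]. We include short proofs. The plan of classifying a problem by the relations it can express comes from Schaefer [21]. Doubling chains, subset sum reductions and congruence tests are familiar from [15], [16], [17]. The new point is that three activities sharing an asset are enough to build all of them.

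Section II defines the problem class and Section III classifies some standard systems. Sections IV and V treat paired and unpaired matrices. Section VI gives the algorithm, Section VII proves its convergence and a converse, and Section VIII concludes.

## II. The Problem Class

The information $W_0,\dots,W_T$ is a Markov chain on finite sets, unaffected by the decisions. The decision $x_t\in\mathbb Z^l$ is taken after $W_t$ is seen. Let $y_t=x_0+\dots+x_t$, with $y_{-1}=0$. The post-decision asset vector is
$$R_t^x=b_t(W_t)+Ay_t .$$
The integer vector $b_t$ is the initial stock plus the cumulative exogenous change, which we record in $W_t$. The rows of $A$ are $a_1,\dots,a_d$.

We maximize the expected sum of the contributions
$$\sum_{j=1}^l c_{tj}(W_t,x_{tj})+\sum_{i=1}^d h_{ti}(W_t,R^x_{ti}).$$
The functions $c_{tj}(w,\cdot)$ and $h_{ti}(w,\cdot)$ are concave and piecewise linear with integer break points. Each $h_{ti}$ is finite. Each $c_{tj}$ is finite on a nonempty bounded interval with integer ends and equals $-\infty$ elsewhere. The *relaxation* is the same problem with $x_t\in\mathbb R^l$.

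Discounting can be absorbed into the contributions. A negative lower bound amounts to a nonnegative decision together with an exogenous change in the assets. Because there are finitely many integer policies, steep penalties represent satisfiable constraints such as $R_t^x\ge0$ exactly. Lost sales are modeled by a sales activity bounded by the demand.

We do not allow the truncated loss $\max(0,R-\hat R)$ used for theft in [1], which can destroy concavity even for one asset. If one unit is stolen and one can then be sold at price 1, stocks of $0,1,2$ are worth $0,0,1$.

Given a continuation value $V$, define
$$F_t(w;y,z)=\sum_j c_{tj}(w,z_j-y_j)+\sum_i h_{ti}\big(w,b_{ti}(w)+a_i\cdot z\big)+V(z),\qquad G_t(w;y)=\max_z F_t(w;y,z). \tag{1}$$
We write $F_t^*,G_t^*$ when $V=V_t^*(w,\cdot)$. The optimal value functions are given by $V_T^*=0$ and
$$V_{t-1}^*(w,y)=\mathbb E\big[G_t^*(W_t;y)\mid W_{t-1}=w\big]. \tag{2}$$

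A function $f$ on $\mathbb Z^l$ is *concave* if $f(z)$ is at least the average of $f$ over any finite list of integer points with mean $z$. Concavity of $V_t^*(w,\cdot)$ says that the value of the asset vector $R+Ax$ is concave in the decision $x$. Throughout, $\|\cdot\|$ is the maximum norm.

For complexity statements, the input is a *scenario tree*. Here $W_t$ is a node of an explicitly listed tree, and all probabilities, bounds, break points and slopes are rational numbers written in binary.

The *reduced matrix* of a unit matrix is obtained by deleting zero columns and keeping one column from each group of columns that are equal up to sign.

*Definition:* A unit matrix is *paired* if each row of its reduced matrix has at most two nonzero entries. It is *orientable* if, in addition, the columns of the reduced matrix can be signed so that every row with two nonzero entries has one $+1$ and one $-1$.

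Reduction does not change the problem. A zero column can be optimized separately. Activities with equal or opposite columns act through their signed total, and the best way to produce a total is to fill their linear pieces in order of decreasing slope. This yields a contribution of the allowed form, computable in polynomial time. It splits integer totals into integers and half-integer totals into half-integers. The original value function is the reduced one composed with an integer linear map, so concavity carries over. Whenever $A$ is paired, we therefore assume that it is reduced.

## III. Applications

### A. Inventory Networks

The matrices $A=(1)$ and $A=(-1,1)$ of [1] both reduce to $(1)$. In serial and assembly systems each stock is filled by one activity and drawn down by one activity, so these systems are orientable.

Two locations with replenishment, sales and transshipment have reduced columns $e_1,e_2,e_1-e_2$. This matrix is also orientable. With three connected locations, one location has two links and its own replenishment, so the matrix is unpaired.

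A warehouse that buys from a supplier and ships to two retailers has
$$A=\begin{pmatrix}1&-1&-1\\0&1&0\\0&0&1\end{pmatrix},$$
which is unpaired. Its deterministic version is a network flow problem, so uncertainty alone causes the difficulties proved below.

### B. Assembly to Order and Revenue Management

Two components that are replenished separately and sold either separately or together give the reduced columns $e_1,e_2,e_1+e_2$. This "M" system is orientable. In the "W" system, two different products share a replenished component, so the matrix is unpaired.

In network revenue management, the matrix is paired exactly when each resource is used by at most two distinct itineraries. Three resources and three itineraries, each using a different pair of resources, give a matrix that is paired but not orientable.

## IV. Paired Matrices

Let $\Phi$ be the set of odd, nondecreasing, 1-Lipschitz functions $\varphi:\mathbb R\to\mathbb R$. We apply them to vectors coordinatewise. The basic inequality is
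$$f(z+\delta)+f(z'-\delta)\ge f(z)+f(z'),\qquad \delta=\varphi(z'-z). \tag{3}$$
A function is *2-separable* if it is a sum of terms $g(z_j)$ and $g(z_j\pm z_k)$, where each $g$ is concave and may take the value $-\infty$.

*Lemma 1:* A 2-separable function satisfies (3) for all real $z,z'$ and all $\varphi\in\Phi$.

*Proof:* For $\sigma=\pm1$, the number $\varphi(p)+\sigma\varphi(q)=\varphi(p)-\varphi(-\sigma q)$ lies between $0$ and $p+\sigma q$. Taking $q=0$ covers terms in one variable. In each term, the two new arguments therefore lie between the two old ones and have the same sum. Concavity of $g$ gives (3). ∎

For an integer box $Y$, possibly all of $\mathbb Z^l$, let $\mathcal D(Y)$ be the convex cone of real functions that satisfy (3) for all $z,z'\in Y$ and all $\varphi\in\Phi$ with $\varphi(\mathbb Z)\subseteq\mathbb Z$. Up to sign, these are the directed discrete midpoint convex functions, and (3) is their parallelogram inequality [18, Theorem 4.6].

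*Lemma 2:* Let $A$ be paired, and fix $t$ and $w$. Let $Y,Y'$ be integer boxes such that every feasible decision leads from $Y$ into $Y'$. Let $V\in\mathcal D(Y')$, and define $F$ and $G$ by (1).

(a) $G\in\mathcal D(Y)$.

(b) If $F(y,z)$ is finite and $F(y,z')\le F(y,z)+\varepsilon$ whenever $\|z'-z\|\le1$, then $F(y,z')\le F(y,z)+\varepsilon\|z'-z\|$ for all $z'$.

(c) If $F(y,z)\ge G(y)-\Delta$ and $\|y'-y\|\le1$, then $\max_{\|z'-z\|\le1}F(y',z')\ge G(y')-\Delta$.

*Proof:* Since $A$ is paired, $F-V$ is 2-separable in $(y,z)$. Hence $F$ satisfies (3) jointly in $(y,z)$ for every integer-preserving $\varphi\in\Phi$.

For (a), apply (3) to $(y,z)$ and $(y',z')$, where $z$ and $z'$ attain $G(y)$ and $G(y')$. Then bound each term on the left by the corresponding value of $G$.

For (b), let $m=\|z'-z\|\ge1$ and take $\varphi(p)=\operatorname{sign}(p)\min\{1,(|p|-m+1)^+\}$. Then $\|\delta\|=1$, and $z'-\delta$ is at distance $m-1$ from $z$. Inequality (3) gives $F(y,z')\le F(y,z'-\delta)+\varepsilon$. The claim follows by induction on $m$.

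For (c), let $z''$ attain $G(y')$, and let $\varphi$ clip its argument to $[-1,1]$. Then $\varphi(y'-y)=y'-y$. With $\delta=\varphi(z''-z)$ we obtain
$$F(y',z+\delta)+F(y,z''-\delta)\ge F(y,z)+G(y').$$
The claim follows from $F(y,z''-\delta)\le G(y)$. ∎

*Theorem 1:* Let $A$ be a paired unit matrix.

(a) In every problem of $\mathcal P(A)$, each $V_t^*(w,\cdot)$ belongs to $\mathcal D(\mathbb Z^l)$ and is concave.

(b) The relaxation always has a half-integer optimal policy. It always has an integer optimal policy if and only if $A$ is orientable.

(c) For fixed $A$, problems given as scenario trees are solvable in polynomial time.

*Proof:* (a) Membership in $\mathcal D(\mathbb Z^l)$ follows by backward induction from (2) and Lemma 2(a).

Now take a list of integer points with integer mean $z$. If two of them are at distance at least 2, replace them as in (3), with $\varphi(p)$ equal on the integers to $p/2$ rounded toward zero. This preserves the mean, does not lower the total value, and strictly lowers the sum of squared Euclidean norms. The process ends with all points within distance 1 of each other. Since their mean is integer, they all equal $z$. This proves concavity.

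(b) Unfold the information process into its tree of histories. A policy is a vector $z$ listing the cumulative decisions at every node. Its expected contribution $J(z)$ is 2-separable, and every term has integer break points.

Let $\theta$ be uniform on $[0,1)$ and put $r(p)=\lfloor p+\theta\rfloor$. The difference $r(p)-r(q)$ lies in $[\lfloor p-q\rfloor,\lceil p-q\rceil]$ and has mean $p-q$. If $A$ is orientable, we can sign the activities so that every argument in $J$ is a coordinate or a difference of two coordinates. Each term is affine on the relevant unit interval, so $\mathbb E J(r(z))=J(z)$ for feasible $z$. Rounding an optimal $z$ gives an integer optimum.

In general, use $\tilde r(p)=(r(p)-r(-p))/2$. The difference $\tilde r(p)-\tilde r(q)$ is the average of $r(p)-r(q)$ and $r(-q)-r(-p)$, so it has the same two properties. Since $\tilde r$ is odd, sums are covered as well. This gives a half-integer optimum.

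Suppose $A$ is not orientable. Form the multigraph whose vertices are the activities and whose edges are the rows with two nonzero entries. Sign the columns so that the rows of a spanning forest are differences. Some remaining row is then $\pm(y_j+y_k)$, and it closes a cycle. Consider one period in which the activities of the cycle range over $[-1,1]$. Charge the absolute value of each difference along the cycle, and charge $|y_j+y_k-1|$. The cost is zero only when all these activities equal $1/2$.

(c) Solve the relaxation by linear programming, obtaining $z^*\in\mathbb R^N$. Let $z$ be an integer optimum nearest to $z^*$ in the 1-norm. We claim that $\|z^*-z\|\le N$.

Otherwise there is $\theta\ge0$ such that none of the $N$ numbers $|z_i^*-z_i|$ lies in $(\theta,\theta+1)$ and at least one is $\theta+1$ or more. Take $\varphi(p)=\operatorname{sign}(p)\min\{1,(|p|-\theta)^+\}$. Then $\delta=\varphi(z^*-z)$ is a nonzero integer vector, and $z+\delta$ is nearer to $z^*$. Lemma 1 and $J(z^*-\delta)\le J(z^*)$ give $J(z+\delta)\ge J(z)$, a contradiction.

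Each node thus has at most $(2N+1)^l$ candidate states. Dynamic programming over these candidates takes polynomial time. ∎

## V. Unpaired Matrices

The constructions use three activities and hold all others at zero. We take $b_t=0$. The *kernel* of a row $a_i$ is the set of $y\in\mathbb R^3$ with $a_i\cdot y=0$.

*Lemma 3:* Let $A$ be an unpaired unit matrix. After renumbering three activities and changing their signs, $P=\{y_1+y_2+y_3=0\}$ is the kernel of a row, and one of the following holds:

(i) $Q=\{y_1=y_3\}$ is the kernel of a row;

(ii) each of the lines $L_1=P\cap\{y_1=0\}$ and $L_3=P\cap\{y_3=0\}$ is the intersection of $P$ with the kernel of a row.

*Proof:* Choose three columns of the reduced matrix that are nonzero in a common row, and sign them so that this row reads $(1,1,1)$. The three columns are distinct. If some row has three different entries in these columns, it reads $(1,0,-1)$ after renumbering, which gives (i).

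Otherwise every nonconstant row has the form $\alpha(1,1,1)+\beta e_j$ with $\beta\neq0$. On $P$, such a row vanishes exactly when $y_j=0$. At least two values of $j$ occur, since otherwise two columns would coincide. Numbering them 1 and 3 gives (ii). ∎

We describe problems in the following terms.

- In each period, an activity is held at zero unless we say that it moves. A *free* activity may take any value at no cost.
- To *require* an intersection of kernels is to charge $\Lambda|a_i\cdot y|$ after the decision for each row involved, where $\Lambda>0$. These are linear holding and shortage costs.
- A policy *passes* if it incurs no such charge in any scenario.

At the end of each construction we bound the free moves by an integer $M$ large enough for the passing policies from the finitely many starting states of interest. The result is then a member of $\mathcal P(A)$.

*Lemma 4:* Let $A$ be an unpaired unit matrix. There are an integer linear form $q(y)$, an activity $j$ with $q(e_j)=1$, and a block of three periods whose only randomness is a fair coin in the third period, with these properties.

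(a) With real decisions the block can be passed from every state. With integer states and decisions it can be passed exactly when $q$ is even.

(b) Every passing policy moves activity $j$ by $-q/2$ in the second period. The form ends at $q/2$ under one outcome of the coin, and at $q/2$ or $0$ under the other.

*Proof:* Put
$$u=y_1-y_3,\qquad v=y_2+2y_3. \tag{4}$$
The three activities move $(u,v)$ in the directions $(1,0)$, $(0,1)$ and $(-1,2)$. Moreover $P=\{u+v=0\}$ and $Q=\{u=0\}$.

In case (i), take $q=u$, $j=1$ and the following block.

1. Activity 2 is free and $P$ is required.
2. Activity 1 is free.
3. On heads nothing happens. On tails activity 3 is free and $P\cap Q$ is required.

The first period forces $v=-q$. The requirement on tails can be met exactly when $2u+v=0$ after the second period. The policy must therefore set $u=q/2$ in that period. The form ends at $q/2$ on heads and at $0$ on tails.

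In case (ii), take $q=y_2$, $j=2$ and the following block.

1. Activities 1 and 3 are free and $P$ is required.
2. Activity 2 is free.
3. On heads activity 1 is free and $L_1$ is required. On tails activity 3 is free and $L_3$ is required.

The first period forces $y_1+y_3=-q$. Both outcomes of the coin can be passed exactly when $y_2+y_3=0=y_1+y_2$ after the second period. The policy must therefore choose $y_1=y_3=-q/2$ and then $y_2=q/2$. The third period leaves $y_2$ unchanged.

In both cases, starting from an integer state, all the forced moves are integers exactly when $q$ is even. ∎

For the warehouse of Section III, the second block forces the stock to be split evenly, because the manager does not yet know which retailer will be affected.

Reversing all three signs changes none of the subspaces above. We may thus assume that activity $j$ has its original sign.

*Theorem 2:* Let $A$ be an unpaired unit matrix, and let $k\ge1$.

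(a) For every function $f:\{0,\dots,2^k-1\}\to\mathbb R$, there is a problem in $\mathcal P(A)$ with $T=3k+1$ and independent $W_0,\dots,W_T$ such that
$$V_0^*(W_0,me_j)=f(m),\qquad m=0,\dots,2^k-1 .$$

(b) There is a problem with $T=3k$ and independent information in which every optimal policy of the relaxation moves an activity by $-2^{-k}$ with positive probability.

(c) It is NP-complete to decide whether a problem of $\mathcal P(A)$, given as a scenario tree with nonpositive contributions, has optimal value zero.

*Proof:* By Lemma 4 and induction, $k$ consecutive blocks with independent coins can be passed with integer decisions exactly when $2^k$ divides the starting value of $q$.

(a) Let $K=2^k$. In period 0, activity $j$ ranges over $[0,K-1]$, so the decision $m$ gives $q=m$. In period 1 a number $r\in\{0,\dots,K-1\}$ is drawn. Activity $j$ may then move by $x\in[-r,K-1-r]$, with the concave contribution
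$$\alpha-\beta_r(1-r-x)^+,\qquad\beta_r\ge0 .$$
This is followed by $k$ blocks.

An integer policy that fails the blocks pays at least $\Lambda/K$ in conditional expectation. If $\Lambda>K\max_r\beta_r$, it is therefore optimal to choose the unique $x$ for which $K$ divides $m+x$, and then to pass. This $x$ equals $-r$ exactly when $m=r$. Hence
$$G_1^*(r;me_j)=\alpha-\beta_r1_{\{m=r\}}. \tag{5}$$
Take $r$ uniform, $\alpha=\max f$ and $\beta_r=K(\alpha-f(r))$. The expectation of (5) is $f(m)$.

(b) Force $y_0=e_j$ and append $k$ blocks. The relaxation has value zero, so every optimal policy passes. With positive probability the last block starts from $q=2^{1-k}$, and Lemma 4(b) applies.

(c) An integer policy is a certificate of polynomial size, so the problem is in NP. For hardness we need a tree of polynomial size, and we replace the independent blocks by a main line with short side branches.

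To *test* a condition, we enter a side branch with probability $1/2$ and otherwise continue with the state unchanged. The side branch can be passed exactly when the condition holds, and it stays idle afterwards. Tests may be nested.

We use the coordinates (4) in both cases of Lemma 3. Three conditions have tests of constant size.

- To test $u+v=0$, require $P$.
- To test $u=0$ in case (i), require $Q$. In case (ii), use the second and third periods of the block, which can be passed exactly when $y_1=y_3$.
- To test $2u+v=0$, free activity 3 and then test both $u=0$ and $u+v=0$.

A free move followed by one of these tests forces an assignment:

| Assignment | Free activity | Test |
|---|---|---|
| $v\leftarrow-u$ | 2 | $u+v=0$ |
| $v\leftarrow-2u$ | 2 | $2u+v=0$ |
| $u\leftarrow-v$ | 1 | $u+v=0$ |
| $u\leftarrow-v/2$ | 1 | $2u+v=0$ |
| $(u,v)\leftarrow(0,2u+v)$ | 3 | $u=0$ |

The fourth assignment can be passed exactly when $v$ is even. The others can always be passed.

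Let $E_k$ consist of $(u,v)\leftarrow(0,2u+v)$ and $u\leftarrow-v$, followed by $k$ repetitions of the pair $v\leftarrow-u$, $u\leftarrow-v/2$. It has $O(k)$ nodes and can be passed exactly when $2^k$ divides $2u+v$. Precede $E_k$ by a costless move of activity 2 within $[1-r,\,2^k-1-r]$. This interval contains every residue except $-r$, so we obtain a test for
$$2u+v\not\equiv r\pmod{2^k}. \tag{6}$$

Next let $0<s<2^m$, and let $S_k$ be the set of residues of $0$ and $s$ modulo $2^k$. For $k=1,\dots,m$, at most two residues modulo $2^k$ reduce to an element of $S_{k-1}$ without belonging to $S_k$. Exclude each of them by (6). By induction on $k$, these tests are all passed exactly when the residue of $2u+v$ modulo $2^m$ lies in $S_m$. If $0\le2u+v\le s$, they therefore test
$$2u+v\in\{0,s\},$$
using $O(m^2)$ nodes.

We now reduce from SUBSET SUM, with positive integers $s_1,\dots,s_n$ and target $s_0$. The main line starts at $y=0$ and does the following for $i=1,\dots,n$.

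1. Assign $v\leftarrow-2u$.
2. Move activity 1 by some $x\in[0,s_i]$ at no cost, so that $2u+v=2x$.
3. Test $2u+v\in\{0,2s_i\}$.

Finally, it forces activity 1 to move by $-s_0$ and tests $u=0$.

Round $i$ can be passed exactly by adding $0$ or $s_i$ to $u$. A passing policy therefore exists if and only if some subset sums to $s_0$.

The tree has polynomial size, also after idle periods are added to give all leaves the same depth. In a passing policy, each free move is one of finitely many fixed linear functions of the current state. Thus $\|y\|$ grows by at most a constant factor in each free move, and $M$ needs only polynomially many digits. We may take $\Lambda=1$. ∎

Part (c) also rules out any polynomial-time multiplicative approximation of the optimal expected cost, unless P = NP.

The characterization of concavity does not need the restriction to unit entries.

*Corollary 1:* Let $A$ be any integer matrix. All value functions in $\mathcal P(A)$ are concave if and only if $A$ is obtained from a paired unit matrix by multiplying its rows by positive integers.

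*Proof:* Suppose a row has entries $p,p'$ in columns $j,j'$, with $0<|p|<|p'|$. In period 1, free activity $j'$ and charge the absolute value of that row. Then $V_0^*(W_0,me_j)=-\operatorname{dist}(pm,p'\mathbb Z)$ for $0\le m\le|p'|$. This vanishes at $m=0$ and $m=|p'|$ and is negative at $m=1$, so it is not concave.

Otherwise every row is a positive integer multiple of a unit row. Scaling a row does not change the set of integer problems, since we can rescale the argument of $h_{ti}$ and interpolate between integers. Theorems 1(a) and 2(a) now apply. ∎

## VI. The SPAR-MultiAsset Algorithm

Let $A$ be paired, and suppose that the law of the information process is unknown. Choose finite integer boxes $Y_{-1}=\{0\},Y_0,\dots,Y_T$ such that every feasible decision leads from $Y_{t-1}$ into $Y_t$. Let $D$ bound their diameters.

The two slopes used in [1] are replaced by the differences over a *window*. For $y\in Y_t$, define
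$$N(y)=\{y'\in Y_t:\|y'-y\|\le1\},\qquad \nabla V(y)=\big(V(y')-V(y)\big)_{y'\in N(y)} .$$

The algorithm, shown in Figure 1, keeps approximations $\bar V_t(w,\cdot)\in\mathcal D(Y_t)$. We write $\bar F_t,\bar G_t$ for the corresponding functions (1). For each state it also keeps a visit count $k_t(w,y)$ and the average $\bar v_t(w,y)$ of the sample differences observed there.

```
STEP 0: Choose any V̄_t(w,·) in D(Y_t) for t < T. Set V̄_T = 0 and all counts to 0.
STEP 1: Draw an independent path W_0,...,W_T. Set y_{-1} = 0.
STEP 2: For t = 0,...,T:
    STEP 2a: Let y_t maximize F̄_t(W_t; y_{t-1}, ·), breaking ties in a fixed order.
    If t ≥ 1:
    STEP 2b: For each y' in N(y_{t-1}), compute
             v̂(y') = max_{z in N(y_t)} F̄_t(W_t; y', z) − F̄_t(W_t; y_{t-1}, y_t).
    STEP 2c: Add 1 to k_{t-1}(W_{t-1}, y_{t-1}) and include v̂ in the
             average v̄_{t-1}(W_{t-1}, y_{t-1}).
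STEP 3: For t < T, replace V̄_t(W_t,·) by a solution of (7) with w = W_t.
        Return to STEP 1.
```

Fig. 1. SPAR-MultiAsset algorithm

The projection in STEP 3 is
$$\min_{V\in\mathcal D(Y_t)}\ \max_{y:\,k_t(w,y)\ge1}\ k_t(w,y)^{1/3}\,\big\|\nabla V(y)-\bar v_t(w,y)\big\|. \tag{7}$$
Since $\mathcal D(Y_t)$ is a polyhedral cone, (7) is a linear program and has a solution. The weights keep inaccurate data at rarely visited states from distorting the approximation at frequently visited ones.

STEP 2a is pure exploitation, and the initial approximation need not be optimistic. By Lemma 2(c) with $\Delta=0$, the local search in STEP 2b is exact:
$$\hat v=\nabla\bar G_t(W_t;y_{t-1}). \tag{8}$$

## VII. Convergence Analysis

A decision is *suboptimal* if it does not maximize $F_t^*(W_t;y_{t-1},\cdot)$.

*Theorem 3:* Let $A$ be a paired unit matrix. For every problem in $\mathcal P(A)$ and every initialization allowed in STEP 0, the algorithm almost surely takes only finitely many suboptimal decisions, and its greedy policy is optimal from some iteration on.

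*Proof:* We first bound the errors in one execution of STEP 2. Write $y=y_{t-1}$ and $z=y_t$, suppress $t$ and $W_t$, and put
$$\varepsilon=\|\nabla\bar V(z)-\nabla V^*(z)\|,\qquad \kappa=\bar V(z)-V^*(z).$$
On $N(z)$, the difference $\bar V-V^*$ is within $\varepsilon$ of $\kappa$. Since $z$ maximizes $\bar F(y,\cdot)$, no point of $N(z)$ improves $F^*(y,\cdot)$ by more than $\varepsilon$. Lemma 2(b) gives
$$G^*(y)-F^*(y,z)\le D\varepsilon. \tag{9}$$

Let $y'\in N(y)$. By Lemma 2(c), the maximum of $F^*(y',\cdot)$ over $N(z)$ lies between $G^*(y')-D\varepsilon$ and $G^*(y')$, while the maximum of $\bar F(y',\cdot)$ over $N(z)$ is $\bar G(y')$. Hence
$$-(D+1)\varepsilon\le\bar G(y')-G^*(y')-\kappa\le\varepsilon .$$
This also holds for $y'=y$. Subtracting and using (8), we get
$$\|\hat v-\nabla G^*(y)\|\le(D+2)\varepsilon. \tag{10}$$

We next show that, for each $t<T$, there is an almost surely finite random number $\Gamma_t$ such that
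$$\|\nabla\bar V_t(w,y)-\nabla V_t^*(w,y)\|\le\Gamma_t\,k_t(w,y)^{-1/3} \tag{11}$$
at the start of every iteration and at every state with a positive count. The proof is by backward induction on $t$.

Fix $(w,y)$ at period $t$ and consider its first $k$ visits. Each sample $\hat v$ is the sum of $\nabla G^*_{t+1}(W_{t+1};y)$ and an error bounded by (10).

We may generate $W_{t+1}$ at successive visits from a separate independent sequence attached to $(t,w,y)$. The vectors $\nabla G_{t+1}^*(W_{t+1};y)$ are then bounded, independent and identically distributed. By (2), their mean is $\nabla V_t^*(w,y)$. Hoeffding's inequality and the Borel–Cantelli lemma show that their centered partial sums are almost surely $O(k^{2/3})$.

If $t+1=T$, the errors are zero. Otherwise, group the visits by the successor state $(W_{t+1},y_{t+1})$. During the whole run, each successor is reached with count zero at most once. These occasions contribute a finite total error.

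The remaining visits in a group see distinct positive counts. By (10) and the induction hypothesis, their errors sum to at most
$$(D+2)\,\Gamma_{t+1}\sum_{i=1}^k i^{-1/3}=O(k^{2/3}).$$
There are finitely many groups and finitely many states. Hence, for some almost surely finite $\Gamma$,
$$\|\bar v_t(w,y)-\nabla V_t^*(w,y)\|\le\Gamma\,k_t(w,y)^{-1/3}$$
at all visited states and all iterations.

By Theorem 1(a), $V_t^*(w,\cdot)$ is feasible in (7), and we have just shown that its objective value is at most $\Gamma$. The same bound holds for the minimizer. The triangle inequality gives (11) with $\Gamma_t=2\Gamma$.

There are finitely many states and decisions, so every suboptimal decision loses at least some fixed $\eta>0$. Decisions at $t=T$ are always optimal. For $t<T$, (9) and (11) show that a suboptimal decision can lead to a state only while the count of that state is at most $(D\Gamma_t/\eta)^3$. Each such decision raises that count, so there are finitely many of them.

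Finally, suppose the greedy policy of an iteration is not optimal. Then it takes a suboptimal decision on some information path of positive probability. The probabilities of these paths are bounded away from zero. By the conditional Borel–Cantelli lemma, infinitely many such iterations would almost surely produce infinitely many suboptimal decisions. ∎

We close by showing that this guarantee stops at the paired matrices, even for wider windows. A *$\rho$-local method* is a possibly randomized rule that chooses the period 0 decision of each iteration. Its only observations are the sample values $G_1^*(W_1;y')$ at feasible points $y'$ within distance $\rho$ of its decisions. It may know the contributions and the exact value functions of all later periods, but not the law of $W_1$.

This includes the information that STEP 2b supplies to period 0 when the later approximations are exact. It excludes methods that store whole scenarios or evaluate each sample at every asset level.

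*Theorem 4:* Let $A$ be an unpaired unit matrix, and let $1\le\rho\le2^k-3$. There are two problems in $\mathcal P(A)$ with $T=3k+1$, differing only in the law of $W_1$, with the following property. If a $\rho$-local method almost surely takes finitely many suboptimal decisions in the first problem, then with positive probability it settles forever on a suboptimal decision in the second.

*Proof:* Use the construction of Theorem 2(a) with $K=2^k$, $\alpha=0$ and $\beta_r=1$, and let $r$ have law $p$. By (5), the sample value at $m$ is $-1_{\{m=r\}}$. The optimal decision therefore minimizes $p_m$.

In the first problem, let $p_0=1/(2K)$ and spread the remaining mass evenly. The unique optimal decision is $0$. In the second, move mass from $K-1$ to $K-2$ until $K-1$ has mass $1/(4K)$. The decision $0$ is now suboptimal. Since $K-2>\rho$, the observations made at decision $0$ have the same law in both problems.

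By hypothesis there is an $n$ such that, in the first problem, the method chooses $0$ at all iterations after $n$ with positive probability. Given its internal randomness and the first $n$ draws of $r$, this event has the same conditional probability in both problems. Every sequence of $n$ draws has positive probability in both. The event therefore has positive probability in the second problem too. ∎

## VIII. Conclusions

For unit input-output matrices, one condition that can be read off the matrix decides whether the theory of the single asset problem carries over. If each asset is affected by at most two distinct activities, the value functions are concave, scenario tree problems with a fixed matrix are tractable, and local differences suffice to learn an optimal policy without exploration. If some asset is affected by three, the system can divide by two every three periods. This leads to arbitrary value functions, unbounded denominators and the failure of local learning, and the same three activities make the scenario tree problem NP-hard.

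The negative results concern the whole class $\mathcal P(A)$ and use capacities and costs that vary with time and information. Subclasses with stationary data may behave better. The algorithm uses tables whose size is exponential in the number of distinct activities, and we have not proved a polynomial rate of convergence. For matrices with larger entries, Corollary 1 settles concavity, but we leave the computational classification open.
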